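# A Factor-Two Threshold for Transferability from Random Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao, Yu and Poupart call a source domain *transferable* to a target if all its near-optimal classifiers stay near-optimal on the target. Their guarantee for several sources covers targets that are mixtures of those sources. How far can such a guarantee be extended to a fresh domain? We answer this for binary classification with the 0-1 loss, when the domains are drawn i.i.d. and share a Bayes classifier in the hypothesis class. Allow excess risk $\delta\in(0,1/2)$ on every source. The infimum of the target excess risks that enough sources can guarantee is then exactly $\delta$, $2\delta$ or $1$, and two star numbers of the class decide which. For any fixed factor above two, the worst-case number of sources needed for VC dimension $d$ and star number $s\ge2$ is $(es/d)^{\Theta(d)}$. Every class needs exponentially many sources in $d$. If the domains share only a best classifier in the class, no infinite class admits a guarantee below $1/4$.

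## 1 Introduction

A model trained on a few hospitals is usually deployed in a hospital that contributed no data. Many classifiers may fit the training hospitals equally well, and the training procedure may return any of them. For this reason, Zhang et al. [1] proposed *transferability*, which asks that all near-optimal source classifiers be near-optimal on the target.

One line of work obtains guarantees by restricting the target. Theorem 12 of [1], following [2], controls a whole set of classifiers at once, provided that the target is a mixture of the sources. A new domain need not be such a mixture.

A second line draws the sources and the target from a common distribution over domains [3]. Here Dwork, Hu and Shao [4] show that, for fixed error margins, a number of sources nearly linear in the VC dimension makes each surviving classifier accurate on most targets. Different classifiers may still fail on different targets, so every target could defeat one of them. This leaves the following question:

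> *How many random sources make all surviving classifiers near-optimal on a fresh domain, and how much accuracy must be given up?*

We study the favorable case sought by invariant risk minimization [5], in which one classifier in the class is Bayes optimal on every domain. For binary classification with the 0-1 loss, exactly three things can happen (Theorem 3):

- Many sources preserve the excess risk up to any factor above one, as for thresholds.
- A factor of two is unavoidable and any larger factor is achievable, as for decision stumps.
- No number of sources gives any guarantee, as for linear heads on two or more features.

Our main technical result counts the sources. For a fixed factor above two, we prove a lower bound of $(es/d)^{\Omega(d)}$ for some class of VC dimension $d$ and star number $s\ge 2$, and a matching upper bound for every such class (Theorems 7 and 8). The closest earlier bound, due to Hanneke and Shaeiri [6], also involves the threshold dimension and applies only to finite classes. Our proof rests on a Sauer lemma for queries whose answers are delayed.

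## 2 When Are Many Sources Transferable?

**Settings and Notation** Let $\mathcal H$ contain at least two measurable classifiers $\mathcal X\to\{-1,+1\}$. The space $\mathcal X$ may be the range of a fixed feature embedding. A domain $\mathcal D$ is a distribution on labeled examples. We write $\epsilon_{\mathcal D}(h)$ for the population 0-1 error and
$$\mathrm{exc}_{\mathcal D}(h)=\epsilon_{\mathcal D}(h)-\inf_{h'\in\mathcal H}\epsilon_{\mathcal D}(h').$$
Logarithms are natural. The symbols $c_\kappa,C_\kappa$ denote positive constants that depend only on $\kappa$.

Fix $h^*\in\mathcal H$ and put $A_h=\{x:h(x)\ne h^*(x)\}$. A domain is *compatible* if $h^*$ is a Bayes classifier for it. In that case
$$\mathrm{exc}_{\mathcal D}(h)=\nu_{\mathcal D}(A_h),\qquad d\nu_{\mathcal D}=\big(2\Pr[y=h^*(x)\mid x]-1\big)\,d\mathcal D_{\mathcal X}.\tag{1}$$
Every measure of mass $\lambda\le1$ arises in this way. Normalize it to obtain the input distribution (any will do if $\lambda=0$), and flip the label $h^*(x)$ with probability $(1-\lambda)/2$.

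The next definition extends Definition 1 of [1] to several sources.

**Definition 1 (transferability).** The sources $\mathcal S_1,\dots,\mathcal S_n$ are $(\delta_{\mathcal S},\delta_{\mathcal T})$-transferable to $\mathcal T$ if, for all $h\in\mathcal H$,
$$\max_i\mathrm{exc}_{\mathcal S_i}(h)\le\delta_{\mathcal S}\quad\Longrightarrow\quad\mathrm{exc}_{\mathcal T}(h)\le\delta_{\mathcal T}.$$
Let $F_n(\delta_{\mathcal S},\delta_{\mathcal T})$ be the supremum, over distributions on compatible domains, of the probability that this fails for $n+1$ independent draws.

We take distributions on domains to be countably supported. Our upper bounds hold equally for any distribution under which failure is a measurable event.

**Definition 2 (star numbers).** In a family of sets, a *star* of size $m$ consists of members $A_1,\dots,A_m$ and points $x_1,\dots,x_m$ with
$$x_j\in A_i\iff i=j.$$
A *pair star* has points $x_j,x_j'$, possibly equal, with
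$$\{x_j,x_j'\}\subseteq A_i\iff i=j.$$
The suprema of their sizes are the *star number* $\mathfrak s$ and the *pair star number* $\mathfrak s_2$. Unless stated otherwise, the family is $\{A_h:h\in\mathcal H\}$.

Thus $\mathfrak s$ is the star number of Hanneke and Yang [7], centered at $h^*$. A shattered set gives a star, so $\mathrm{VCdim}(\mathcal H)\le\mathfrak s\le\mathfrak s_2$.

**Theorem 3 (trichotomy).** *For $0<\delta_{\mathcal S}<1/2$,*
$$\inf\Big\{\delta_{\mathcal T}>0:\lim_{n\to\infty}F_n(\delta_{\mathcal S},\delta_{\mathcal T})=0\Big\}=\begin{cases}\delta_{\mathcal S}&\text{if }\mathfrak s_2<\infty,\\ 2\delta_{\mathcal S}&\text{if }\mathfrak s<\infty\text{ and }\mathfrak s_2=\infty,\\ 1&\text{if }\mathfrak s=\infty.\end{cases}$$

**Example 4 (all three cases occur).**

*Thresholds on the line.* The sets $A_h$ form two chains under inclusion. The members of a pair star are incomparable, so $\mathfrak s_2\le2$.

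*Decision stumps.* Take the classifiers $\pm\,\mathrm{sign}(x_a-t)$ on $\mathbb R^p$, with $p\ge2$ and $h^*=\mathrm{sign}(x_1)$. Group the members of a star by feature, by sign, and by the value of $h^*$ at their point. Within a group, the sets are nested on the relevant half-space. Hence each group has at most one member, and $\mathfrak s\le4p$.

On the other hand, $h_i=\mathrm{sign}(x_2-i)$ errs at $(-1,j+\frac12,0,\dots,0)$ exactly when $i\le j$. It errs at $(1,j-\frac12,0,\dots,0)$ exactly when $i\ge j$. Thus $\mathfrak s_2=\infty$: a single irrelevant feature forces the factor two.

*Affine classifiers on $\mathbb R^p$, $p\ge2$.* Take finitely many points on a circle on which $h^*$ is constant. A hyperplane can separate any one of them from the others, so $\mathfrak s=\infty$.

## 3 Counting Source Domains

We first reduce the failure probability to a combinatorial quantity, and then bound that quantity from both sides. Proofs are in Appendix A.

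### 3.1 Lower bounds

**Definition 5 (fractional star number).** For $\kappa>1$, let $N_\kappa$ be the supremum of all $m$ for which the family has members $A_1,\dots,A_m$ and there are probability measures $\nu_1,\dots,\nu_m$ with
$$\nu_j(A_j)=1,\qquad \nu_j(A_i)<1/\kappa\quad(i\ne j).\tag{2}$$

**Proposition 6 (failure probability).** *Let $0<\delta_{\mathcal S}<\delta_{\mathcal T}<1$ and $\kappa=\delta_{\mathcal T}/\delta_{\mathcal S}$. Then*
$$\frac1e\min\Big\{1,\frac{N_\kappa}{n+1}\Big\}\le F_n(\delta_{\mathcal S},\delta_{\mathcal T})\le\min\Big\{1,\frac{N_\kappa}{n+1}\Big\}.$$

So a small failure probability $\alpha$ requires, and is achieved by, $\Theta(N_\kappa/\alpha)$ sources.

**Theorem 7 (lower bounds).** *Let $\kappa>1$.*

1. *We have $N_\kappa\ge\mathfrak s$. If $\kappa<2$, then $N_\kappa\ge\mathfrak s_2$.*
2. *For all integers $1\le d\le s$ with $s\ge2$, some class with VC dimension $d$ and star number $s$ has $N_\kappa\ge(es/d)^{c_\kappa d}$.*
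3. *Every class with VC dimension $d\ge2$ has $N_\kappa\ge e^{c_\kappa d}$.*

Part 3 contrasts with the nearly linear bound of [4]. Asking that the surviving classifiers succeed simultaneously has an exponential cost, whatever the class.

### 3.2 Upper bounds

A pair star hides a bad classifier by splitting its errors between two points, which gains a factor of two. One might expect three points to gain a factor of three. The next theorem shows that, when the star number is finite, no construction can sustain any fixed gain above two on arbitrarily many domains.

**Theorem 8 (factors above two).** *Let $\kappa>2$ and $\gamma=\frac12-\frac1\kappa$. Let $1\le d\le s$ be integers. Every family with VC dimension at most $d$ and star number at most $s$ satisfies*
$$N_\kappa\le(es/d)^{O(\gamma^{-4}d)},$$
*where the implied constant is absolute.*

By Theorem 7, the worst-case value of $\log N_\kappa$ is therefore $\Theta_\kappa(d\log(es/d))$ for all $1\le d\le s$ with $s\ge2$. For smaller factors, the pair star number gives a bound.

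**Theorem 9 (factors above one).** *Let $\kappa>1$. Every family with VC dimension $d\ge1$ and finite $\mathfrak s_2$ satisfies $N_\kappa\le(2\mathfrak s_2)^{C_\kappa d}$.*

The strict inequality $\kappa>2$ in Theorem 8 is necessary.

**Example 10 (the factor two itself).** On $\mathbb N^2\times\{+,-\}$, take the empty set together with
$$A_r=\{(j,i,+):r\ge j,\ r\ne i\}\cup\{(j,i,-):r\le j,\ r\ne i\},\qquad r\in\mathbb N.$$
A point of sign $+$ in $A_r$ belongs to all later sets with at most one exception. A star therefore has at most two such points. The same holds for sign $-$, so $\mathfrak s\le4$.

For $m\ge2$, let $\nu_j$ be uniform on $\{j\}\times([m]\setminus\{j\})\times\{+,-\}$. Then $\nu_j(A_j)=1$, while $\nu_j(A_r)=\frac{m-2}{2(m-1)}<\frac12$ for distinct $j,r\in[m]$. Hence $N_2=\infty$.

## 4 Transferability without a Shared Bayes Classifier

Theorem 8 concerns arbitrary set families. Applying it to error sets gives a guarantee outside the convex hull of the sources, with no assumption on the labels.

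**Corollary 11 (target error bound).** *Allow any number of labels and any distribution over domains. Suppose that the sets $\{(x,y):h(x)\ne y\}$, $h\in\mathcal H$, have VC dimension at most $d$ and star number at most $s$, where $1\le d\le s<\infty$. Let $\kappa>2$ and $0<\eta\le1/2$. With probability at least*
$$1-\frac{(es/d)^{C_\kappa d}\log(1/\eta)}{n+1}$$
*over i.i.d. sources and target, every $h\in\mathcal H$ satisfies*
$$\epsilon_{\mathcal T}(h)\le\kappa\max\{\eta,\epsilon_{\mathcal S_1}(h),\dots,\epsilon_{\mathcal S_n}(h)\}.$$

The stumps of Example 4 rule out the same statement for any $\kappa<2$. For excess risks, in contrast, compatibility cannot be weakened to a shared minimizer.

**Proposition 12 (a shared minimizer is not enough).** *Let $\mathcal H$ be any infinite binary class, $\delta_{\mathcal S}\ge0$ and $\delta_{\mathcal T}<1/4$. For every $n$, there are distributions over domains with a common error minimizer in $\mathcal H$ under which $(\delta_{\mathcal S},\delta_{\mathcal T})$-transferability fails with probability arbitrarily close to one.*

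## 5 Related Work

**Domain generalization** The model of random domains goes back to Blanchard et al. [3]. Dwork et al. [4] characterize, up to logarithmic factors, the number of domains needed to learn one good classifier. Dwork, Ghasemi and Hu [8] compete with the worst classifier that is accurate on all sources. Corollary 11 gives conditions under which that benchmark is itself accurate on a random target. For one source and one target, the best $\delta_{\mathcal T}$ is the weak modulus of transfer of Hanneke and Kpotufe [9].

**Star number** When each domain is a single noiseless example, failure means that the target lies in the disagreement region of the version space. The star number is known to govern this event [7, 10]. Proposition 6 uses the standard leave-one-out argument from that setting and from scenario optimization [11]. The difficulty here is to bound the fractional quantity $N_\kappa$ in terms of individual points.

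**Unavoidable patterns** Large classes contain large stars or thresholds [12]. Hanneke and Shaeiri [6] prove that a finite class has at most $(1+\mathfrak s_{\max}+\mathfrak t)^{O(d)}$ members. Here $\mathfrak s_{\max}$ is the star number maximized over centers, and $\mathfrak t$ is the threshold dimension. This also bounds $N_\kappa$, but $\mathfrak s_{\max}+\mathfrak t$ is infinite for every infinite class. For $N_\kappa$ with $\kappa>2$, Theorem 8 removes $\mathfrak t$, uses a single center, and reduces the base to $e\mathfrak s/d$.

**Techniques** Clustering a VC class and recursively joining patterns are ideas from Erdős–Hajnal theory [6, 13]. The product of pattern sizes in our proof of Theorem 9 is a device also used in [6]. Lemma 13 builds on Pajor's proof of the Sauer lemma, in the order-shattering form of [14]. Lemma 15 is a chaining argument, and the calculation in Lemma 16 is that of Kelly betting [15].

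## 6 Conclusions

For binary classification with i.i.d. domains and a shared Bayes classifier, transferability to a fresh domain costs a limiting factor of one or two, or is impossible. Above two, we determined the worst-case number of sources up to a constant in the exponent. We do not claim that the dependence of this constant on $\kappa-2$ is optimal. Our results also leave surrogate losses and learned embeddings open.

**Broader Impact** The lower bounds concern worst-case distributions over domains and do not predict failure on a given dataset. They show that testing on many sources does not by itself justify treating all surviving models as interchangeable.

## A Proofs

### A.1 The reduction and the lower bounds

*Proof of Proposition 6.* Draw $\mathcal D_1,\dots,\mathcal D_{n+1}$. Call $j$ bad if the other domains are not transferable to $\mathcal D_j$, and let $h_j$ witness this. For distinct bad $i,j$,
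$$\nu_{\mathcal D_j}(A_{h_j})>\delta_{\mathcal T},\qquad\nu_{\mathcal D_j}(A_{h_i})\le\delta_{\mathcal S}.$$
Restricting $\nu_{\mathcal D_j}$ to $A_{h_j}$ and normalizing gives (2). So at most $N_\kappa$ indices are bad, and exchangeability proves the upper bound.

For the lower bound, take $m=\min\{N_\kappa,n+1\}$ witnesses to (2). Choose $\lambda\in(\delta_{\mathcal T},1]$ such that $\lambda\nu_j(A_i)\le\delta_{\mathcal S}$ for all $i\ne j$. Realize each $\lambda\nu_j$ as a domain through (1), and give it probability $1/(n+1)$. Put any remaining probability on a domain with $\nu_{\mathcal D}=0$.

Transferability fails whenever the target is one of the $m$ domains and is absent from the sources. This has probability
$$\frac m{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac m{e(n+1)}.\qquad\square$$

*Proof of Theorem 7.* For part 1, take point masses on a star, or uniform measures on the pairs of a pair star.

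For part 2, take all subsets of $[s]$ of size at most $d$. This family has VC dimension $d$ and star number $s$. Put $Q_0=\lceil4^\kappa\rceil$, and note that $d\log(es/d)\le s$. If $s<Q_0$, then $N_\kappa\ge s\ge2$ suffices.

Otherwise, let $k=\min\{d,\lfloor s/Q_0\rfloor\}$ and $Q=\lfloor s/k\rfloor\ge Q_0$. Choose $k$ disjoint blocks of $Q$ points, and consider the $Q^k$ sets with one point in each block. Each of these shares at least $k/\kappa$ points with at most $2^kQ^{k-k/\kappa}$ of them. Greedy selection gives at least
$$2^{-k}Q^{k/\kappa}\ge Q^{k/(2\kappa)}$$
sets whose pairwise intersections are smaller than $k/\kappa$. Their uniform measures satisfy (2).

If $k=d$, then $k\log Q=\Omega(d\log(es/d))$. Otherwise $k\ge s/(2Q_0)$, which gives the same bound with a constant depending on $\kappa$.

For part 3, apply the construction with $s=d$ on a shattered set. $\square$

### A.2 A Sauer lemma with delayed answers

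We use two classical facts about a family of VC dimension at most $d$, where $d\ge1$, on a finite set.

- It has at most $(em/d)^d$ traces on any list of $m\ge d$ points [16].
- For every measure $\mu$ of mass at most one and every $\tau\in(0,1)$, there is a set of at most $c_1d/\tau^2$ points such that members with the same trace on it satisfy $\mu(A\triangle A')\le\tau$. Here $c_1\ge1$ is absolute. We call such a set a *$\tau$-net*. This is a weak form of the net theorem [17], applied to symmetric differences, which have VC dimension $O(d)$.

**Lemma 13 (delayed answers).** *Let $d,B,L$ be positive integers, and let $\mathcal A$ have VC dimension at most $d$. A deterministic player queries an unknown $A\in\mathcal A$ in rounds $0,\dots,L-1$. At the start of round $\ell$, using the answers received so far, she submits a list of $dB^k$ points for each $1\le k\le L-\ell$. She learns which points of that list lie in $A$ at the end of round $\ell+k-1$. Then there are at most $(2eB)^{dL}$ possible transcripts of answers.*

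*Proof.* We first show that every $W\subseteq\{0,1\}^M$ has a family $\mathcal F(W)$ of exactly $|W|$ subsets of $[M]$ with the following property:

> For every $Z\in\mathcal F(W)$ and $0\le p\le M$, there is a prefix of length $p$ whose extensions in $W$ realize all patterns on $Z\setminus[p]$.

The case $M=0$ is immediate. Otherwise, split $W$ by its first bit into $W_0,W_1$, viewed on coordinates $2,\dots,M$, and put
$$\mathcal F(W)=\mathcal F(W_0)\cup\mathcal F(W_1)\cup\big\{Z\cup\{1\}:Z\in\mathcal F(W_0)\cap\mathcal F(W_1)\big\}.$$
This family has $|W_0|+|W_1|$ members. The property is inherited unless $p=0$ and the set contains $1$. In that case it holds because both $W_0$ and $W_1$ shatter the rest of the set.

Now let $W$ be the set of transcripts. Its coordinates are the slots $(\ell,k,r)$ with $r\in[dB^k]$, ordered by the round in which they are answered. Call a slot *pending* in the $k$ rounds $\ell,\dots,\ell+k-1$.

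Fix $Z\in\mathcal F(W)$ and a round $t$. Apply the property to the prefix consisting of the slots answered before round $t$. This prefix determines all lists submitted in rounds up to and including $t$. The slots of $Z$ pending in round $t$ therefore hold fixed points, and $\mathcal A$ realizes all patterns on them. Hence there are at most $d$ such slots. Summing over $t$ gives
$$\sum_{(\ell,k,r)\in Z}k\le dL.$$
With $z=1/(2B)$, the number of sets $Z$ satisfying this inequality is at most
$$z^{-dL}\prod_{(\ell,k,r)}(1+z^k)\le(2B)^{dL}\exp\Big(dL\sum_{k\ge1}(Bz)^k\Big)=(2eB)^{dL}.\qquad\square$$

### A.3 Towers and random trees

A *system* is a finite indexed collection $(A_j,\nu_j)_{j\in J}$, where $\nu_j$ is a measure of mass at most one concentrated on $A_j$. By keeping one point from each atom of the sets $A_j$, we may assume that $\mathcal X$ is finite.

For nonempty $C\subseteq J$, let $\nu_C$ be the average of $\nu_j$ over $j\in C$. For $Y\subseteq\mathcal X$, let $\mathfrak s(C,Y)$ be the star number of $\{A_j\cap Y:j\in C\}$. It is monotone in $C$ and subadditive in $Y$.

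A *random cell* of a partition $\mathcal P$ of $J$ is the cell of a uniform index. A *random pair* consists of two independent uniform indices in a random cell. They coincide with probability $|\mathcal P|/|J|$.

A *$\tau$-tower* is a sequence of successively finer partitions $\mathcal P_0,\dots,\mathcal P_L$ such that
$$\nu_C(A_i\triangle A_{i'})\le\tau4^{-k}\tag{3}$$
whenever $C\in\mathcal P_\ell$, $1\le k\le L-\ell$, and $i,i'\in C$ share a cell of $\mathcal P_{\ell+k}$. Refining the last partition preserves this property.

**Lemma 14 (small towers).** *Let the sets of a system have VC dimension at most $d$, where $d\geq1$. Let $0<\tau\le1/2$ and $L\ge1$, and let $\mathcal Q$ be a partition. Suppose that a rule $\rho$ takes any refinement of $\mathcal Q$ and splits each cell into at most $K$ parts. Then there is a $\tau$-tower refining $\mathcal Q$ in which $\mathcal P_0,\dots,\mathcal P_{L-1}$ are outputs of $\rho$, and*
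$$|\mathcal P_L|\le|\mathcal Q|\,K^L\tau^{-c_2dL}$$
*for an absolute constant $c_2$.*

*Proof.* Put $B=\lceil16c_1/\tau^2\rceil$ and $\mathcal Q_0=\mathcal Q$. For $\ell=0,\dots,L-1$, perform three steps.

1. Let $\mathcal P_\ell=\rho(\mathcal Q_\ell)$.
2. For each $C\in\mathcal P_\ell$ and $1\le k\le L-\ell$, fix a $\tau4^{-k}$-net $E_{\ell,C,k}$ for $\nu_C$. Pad it with repetitions to length $dB^k$.
3. Form $\mathcal Q_{\ell+1}$ by splitting each cell of $\mathcal P_\ell$ according to the traces of $A_j$ on the nets $E_{t,C,\ell+1-t}$. Here $t\le\ell$, and $C$ is the cell of $j$ in $\mathcal P_t$.

Set $\mathcal P_L=\mathcal Q_L$. Then (3) holds by construction.

To count cells, number the parts of each split made by $\rho$. Fix an initial cell and a sequence of $L$ part numbers, which can be done in at most $|\mathcal Q|K^L$ ways. For indices with these data, the traces examined before round $\ell$ determine the cell in $\mathcal P_\ell$, and hence the nets chosen in that round. The traces thus form a transcript as in Lemma 13, and this transcript determines the final cell. Finally, $2eB\le\tau^{-c_2}$ for a suitable $c_2$. $\square$

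Given a tower, label the complete binary tree of depth $L$ at random as follows. The root receives a random cell of $\mathcal P_0$. If a node at depth $\ell$ has cell $C$, each child independently receives the $\mathcal P_{\ell+1}$-cell of a uniform index in $C$. Once all cells $C_w$ are chosen, each node $w$ independently receives a uniform index $i_w\in C_w$.

Two leaves *split at level $\ell$* if their last common ancestor has depth $\ell$. For a leaf $u$, the leaves splitting from it at level $\ell$ are exactly the leaves of one subtree. Call its root $w(u,\ell)$, and let $U_{u,\ell}$ be the union of $A_{i_v}$ over its leaves $v$.

**Lemma 15 (chaining).** *For each leaf $u$ and $0\le\ell<L$, the pair $(i_u,i_{w(u,\ell)})$ is a random pair of $\mathcal P_\ell$, and*
$$\mathbb E\,\nu_{i_u}\big(U_{u,\ell}\setminus A_{i_{w(u,\ell)}}\big)\le\tau.$$

*Proof.* Condition on the cell $C$ of the ancestor of $u$ at depth $\ell$. The labels in its two subtrees are independent, and each index in them is uniform on $C$. This proves the first claim. It also lets us replace $\nu_{i_u}$ by $\nu_C$ in the expectation.

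The set in question is covered by the sets $A_{i_w}\triangle A_{i_{w'}}$, where $ww'$ ranges over the edges below $w(u,\ell)$. For $1\le k<L-\ell$, there are $2^k$ such edges from depth $\ell+k$ to depth $\ell+k+1$. The two indices of such an edge share a cell of $\mathcal P_{\ell+k}$. By (3), the total mass is at most $\sum_{k\ge1}2^k\tau4^{-k}=\tau$. $\square$

The next lemma is where the threshold of one half, and hence the factor two, enters.

**Lemma 16 (pruning).** *Let $0<q\le1/2$. Place $M$ tokens on the leaves of the tree, each carrying a set of at least $(\frac12+q)L$ levels. One can retain at least $M2^{-L}e^{q^2L}$ tokens so that any two retained tokens on different leaves split at a level that both carry.*

*Proof.* Independently at each internal node, keep both outgoing edges with probability $q$. Otherwise keep one of them, chosen uniformly. Retain a token if its path from the root is kept and, at each level that it does not carry, the other edge is deleted. Two retained tokens can then split only at a level that both carry.

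A token carrying $z$ levels is retained with probability $2^{-L}(1+q)^z(1-q)^{L-z}$. Since $\log(1\pm q)\ge\pm q-q^2$, this is at least
$$2^{-L}\exp\big(q(2z-L)-q^2L\big)\ge2^{-L}e^{q^2L}.$$
Taking expectations completes the proof. $\square$

### A.4 Factors above two

Define the *advantage* of a partition by
$$\Delta_\nu(\mathcal P)=\mathbb E\big[\nu_j(\mathcal X)-2\nu_j(A_i)\big],$$
where $(j,i)$ is a random pair of $\mathcal P$. It is linear in the measures. We show that a persistent advantage forces some mass onto sets with much smaller stars.

**Lemma 17 (mass with small stars).** *Consider a system with VC dimension at most $d$ and star number at most $s$, where $1\le d\le s$. Let $0<q\le1/8$ and $L\ge1$. Suppose that a $q$-tower has $\Delta_\nu(\mathcal P_\ell)\ge8q$ for all $\ell<L$. Then there are a refinement $\mathcal P'$ of $\mathcal P_L$ and sets $Y_C$, $C\in\mathcal P'$, such that*
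$$|\mathcal P'|\le|\mathcal P_L|\Big(\frac{e4^Ls}{qd}\Big)^d,\qquad\mathfrak s(C,Y_C)\le\frac{se^{-q^2L}}q,\qquad\mathbb E\,\nu_C(Y_C)\ge q.$$
*The expectation is over a random cell of $\mathcal P'$.*

*Proof.* **Step 1: control the union of a cell.** Let $m=\lceil2^Ls/q\rceil$. Fix $C\in\mathcal P_\ell$ with $\ell<L$. For a sample of $m$ points, let $\bar A_i$ be the union of all members with the same trace as $A_i$. We claim that some sample satisfies
$$\frac1{|C|}\sum_{i\in C}\nu_C(\bar A_i\setminus A_i)\le q2^{-L}.\tag{4}$$

This is trivial if $\nu_C=0$. Otherwise fix $i$, and draw $m+1$ independent points from the normalization of $\nu_C$. Call a position exposed if its point lies outside $A_i$ but inside some member that agrees with $A_i$ at all other positions. The exposed positions give a star, so there are at most $s$ of them. The last position is therefore exposed with probability at most $s/(m+1)$. Averaging over $i$ proves (4).

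Fix such a sample for each of these cells. Refine $\mathcal P_L$ by the traces on the samples of its $L$ ancestors, and call the result $\mathcal P'$. Since $d\le Lm\le4^Ls/q$, the Sauer lemma gives the stated size bound.

**Step 2: find points that avoid most levels.** Use the random tree of the tower $\mathcal P_0,\dots,\mathcal P_{L-1},\mathcal P'$. Let $V_{u,\ell}$ be the union of all $A_i$ with $i\in C_v$, over the leaves $v$ splitting from $u$ at level $\ell$.

Condition as in Lemma 15 and apply (4) to each of these at most $2^L$ leaves. This gives $\mathbb E\,\nu_{i_u}(V_{u,\ell}\setminus U_{u,\ell})\le q$. Together with Lemma 15, we obtain
$$\mathbb E\big[\nu_{i_u}(\mathcal X)-2\nu_{i_u}(V_{u,\ell})\big]\ge8q-4q=4q.$$
The sets $V_{u,\ell}$ depend only on the cells, so we may replace $\nu_{i_u}$ by $\nu_{C_u}$. Put
$$Z_u(x)=\{\ell:x\notin V_{u,\ell}\},\qquad Y_u=\{x:|Z_u(x)|\ge(\tfrac12+q)L\}.$$
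Averaging over levels yields
$$4q\le\mathbb E\int\Big(\frac{2|Z_u(x)|}L-1\Big)\,d\nu_{C_u}(x)\le2q+\mathbb E\,\nu_{C_u}(Y_u).\tag{5}$$

**Step 3: join their stars.** Fix an outcome of the tree. At each leaf $u$, take a largest star with indices in $C_u$ and points in $Y_u$. Make each of its pairs $(A_j,x)$ a token carrying $Z_u(x)$, and apply Lemma 16.

The retained tokens form a star. For two tokens on the same leaf, this holds by their choice. For tokens $(A_j,x)$ at $u$ and $(A_i,x')$ at $v$ that split at level $\ell$, we have $x\notin V_{u,\ell}\supseteq A_i$, and symmetrically $x'\notin A_j$. Consequently,
$$2^{-L}\sum_u\mathfrak s(C_u,Y_u)\le se^{-q^2L}.$$

Let $\sigma=se^{-q^2L}/q$, and now let $u$ be a uniform leaf. By Markov's inequality, $\mathfrak s(C_u,Y_u)>\sigma$ with probability at most $q$. Hence (5) gives
$$\mathbb E\big[\nu_{C_u}(Y_u)\,\mathbf 1\{\mathfrak s(C_u,Y_u)\le\sigma\}\big]\ge q.$$
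The cell $C_u$ is a random cell of $\mathcal P'$. It remains to choose each $Y_C$ to maximize $\nu_C(Y)$ subject to $\mathfrak s(C,Y)\le\sigma$. $\square$

We now treat the mass found in Lemma 17 by induction and repeat on the remainder.

**Theorem 18 (partitions with small advantage).** *There is an absolute constant $c_0$ with the following property. Let $1\le d\le s$ be integers and $0<\gamma\le1/2$. Every system with VC dimension at most $d$ and star number at most $s$ has a partition with*
$$\Delta_\nu(\mathcal P)\le\gamma,\qquad\log|\mathcal P|\le c_0\gamma^{-4}d\log(es/d).$$

*Proof.* We use strong induction on $s$, simultaneously for all $d$ and $\gamma$. Set
$$q=\frac\gamma{16},\qquad T=\lfloor1/q\rfloor+1,\qquad L=\Big\lceil\frac2{q^2}\log\frac{128s}{dq^5}\Big\rceil,\qquad\sigma=\frac{se^{-q^2L}}q.$$
Since $T\le2/q$ and $Le^{-q^2L/2}\le q^{-2}$,
$$32T^2L\sigma\le128q^{-5}se^{-q^2L/2}\le d.\tag{6}$$
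In particular, $T\sigma<s$.

Define $K$ by $\log K=16c_0\gamma^{-4}T\sigma$. Every system with star number $s'\le T\sigma$ has a partition into at most $K$ cells with advantage at most $\gamma/2$. Indeed, if $s'=0$, all its sets are empty and all its measures vanish. If $s'\ge1$, apply the induction hypothesis with parameters $(s',s',\gamma/2)$. For $s=1$ only the first case occurs, which starts the induction.

At stage $t$ we maintain a partition $\mathcal Q$ and sets $Y_C$, $C\in\mathcal Q$, with
$$\mathfrak s(C,Y_C)\le t\sigma,\qquad\mathbb E\,\nu_C(Y_C)\ge tq.\tag{7}$$
Stage $0$ has one cell and the empty set. Stage $T$ cannot be reached, because $Tq>1$. We show that each stage $t<T$ either finds a partition with advantage at most $\gamma$ or leads to stage $t+1$.

For $j\in C\in\mathcal Q$, split $\nu_j$ into its restrictions $\nu_j^{\rm in}$ to $Y_C$ and $\nu_j^{\rm out}$ to the complement. For every nonempty $D\subseteq C$, the system $(A_j\cap Y_C,\nu_j^{\rm in})_{j\in D}$ has star number at most $T\sigma$. So $D$ can be split into at most $K$ parts with $\nu^{\rm in}$-advantage at most $\gamma/2$. Doing this in each cell defines a rule $\rho$, all of whose outputs satisfy $\Delta_{\nu^{\rm in}}\le\gamma/2$.

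Apply Lemma 14 with this rule to obtain a $q$-tower for $(A_j,\nu_j^{\rm out})_{j\in J}$. If $\Delta_\nu(\mathcal P_\ell)\le\gamma$ for some $\ell<L$, stop. Otherwise linearity gives
$$\Delta_{\nu^{\rm out}}(\mathcal P_\ell)>\gamma/2=8q\qquad\text{for all }\ell<L.$$
Apply Lemma 17 to this tower. In each new cell, take the union of the new set and the set inherited from $\mathcal Q$. The star bound increases by at most $\sigma$. The expected mass increases by at least $q$, because the new mass was measured by $\nu^{\rm out}$. This proves (7) for $t+1$.

The process stops within $T$ stages. The final partition satisfies
$$\log|\mathcal P|\le TL\log K+Td\Big(c_2L\log\frac1q+\log\frac{e4^Ls}{qd}\Big).$$
By (6), the first term is at most $c_0\gamma^{-4}d/2$. The second is
$$O\big(q^{-3}\log^2(1/q)\,d\log(es/d)\big)=O\big(\gamma^{-4}d\log(es/d)\big),$$
with an absolute constant that does not depend on $c_0$. Choosing $c_0$ large enough closes the induction. $\square$

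*Proof of Theorem 8.* Take $m$ witnesses to (2), and apply Theorem 18 with $\gamma=\frac12-\frac1\kappa$. A random pair coincides with probability $|\mathcal P|/m$, so
$$\gamma\ge\Delta_\nu(\mathcal P)\ge1-\frac2\kappa-\frac{2|\mathcal P|}m=2\gamma-\frac{2|\mathcal P|}m.$$
Thus $m\le2|\mathcal P|/\gamma$, which is the claimed bound. $\square$

### A.5 Factors above one

*Proof of Theorem 9.* Take $m$ witnesses to (2). Put $k=\lceil\log16/\log\kappa\rceil$ and $\tau=1/(16k)$. Let $L$ be the largest integer with $\tau^{-c_2dL}\le m/16$. It suffices to prove $L\le C_\kappa\log(2\mathfrak s_2)$, so we may assume $L\ge64$.

Lemma 14, with $\mathcal Q=\{J\}$ and $K=1$, gives a $\tau$-tower with $|\mathcal P_L|\le m/16$. At each leaf $u$ of its random tree, draw $x_{u,1},\dots,x_{u,k}$ independently from $\nu_{i_u}$. These points lie in $A_{i_u}$.

Call level $\ell$ *open* for $u$ if some $x_{u,a}$ lies outside $U_{u,\ell}$, and let $\chi(u,\ell)$ be one such $a$. Write $w=w(u,\ell)$. If the level is not open, then one of three events occurs:

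- $i_u=i_w$;
- $i_u\ne i_w$ and all $k$ points lie in $A_{i_w}$;
- some point lies in $U_{u,\ell}\setminus A_{i_w}$.

By Lemma 15 and (2), their total probability is at most $\frac1{16}+\kappa^{-k}+k\tau\le\frac3{16}$. By Markov's inequality, in some outcome at least a quarter of the leaves have at least $3L/4$ open levels. Lemma 16 with $q=1/4$ then gives a set $R$ of at least $e^{L/16}/4$ leaves, any two of which split at a level open for both.

Order the leaves from left to right. Say that a subset of $R$ has *type* $(a,b)\in[k]^2$ if any two members $u<v$, splitting at level $\ell$, satisfy $\chi(u,\ell)=a$ and $\chi(v,\ell)=b$. In such a subset, $x_{u,a}$ avoids the sets of all later leaves, and $x_{u,b}$ avoids those of all earlier leaves. So the subset gives a pair star.

For $R'\subseteq R$, let $m_{ab}(R')$ be the largest size of a subset of $R'$ of type $(a,b)$. Then
$$\Pi(R'):=\prod_{a,b}m_{ab}(R')\le\mathfrak s_2^{k^2}.$$

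Put $\lambda=e^{1/32}$ and $\beta=(1-1/\lambda)/k$. We claim that if $R'$ lies below a node of height $r$ and $|R'|\ge\lambda^r\beta^{-t}$ for an integer $t\ge0$, then $\Pi(R')\ge2^t$.

We induct on $r$. The case $t=0$ is clear, and $t\ge1$ forces $r\ge1$. If one child has at least $|R'|/\lambda$ of the leaves, apply the induction hypothesis there.

Otherwise each child has at least $(1-1/\lambda)|R'|$ of them. Choose subsets $R_0$ on the left and $R_1$ on the right, each of size at least $\beta|R'|$, on which $\chi$ at this level is constant. Call its values $a$ and $b$. Subsets of type $(a,b)$ on the two sides can be joined, so
$$m_{ab}(R')\ge m_{ab}(R_0)+m_{ab}(R_1).$$
Every other factor of $\Pi(R')$ is at least the larger of its values on $R_0$ and $R_1$. Hence $\Pi(R')\ge\Pi(R_0)+\Pi(R_1)\ge2^t$, which proves the claim.

Apply the claim to $R$ with $r=L$ and $t=\lfloor(L/32-\log4)/\log(1/\beta)\rfloor$. It gives $2^t\le\mathfrak s_2^{k^2}$, and so $L\le C_\kappa\log(2\mathfrak s_2)$. $\square$

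### A.6 The trichotomy and general domains

*Proof of Theorem 3.* For $\delta_{\mathcal S}<\delta_{\mathcal T}<1$, Proposition 6 shows that $F_n\to0$ exactly when $N_{\delta_{\mathcal T}/\delta_{\mathcal S}}$ is finite. Also, $F_n$ is nonincreasing in $\delta_{\mathcal T}$ and vanishes at $\delta_{\mathcal T}=1$.

If $\mathfrak s=\infty$, Theorem 7 makes every $N_\kappa$ infinite. If $\mathfrak s<\infty$ and $\mathfrak s_2=\infty$, then $N_\kappa$ is infinite for $\kappa<2$ by Theorem 7, and finite for $\kappa>2$ by Theorem 8. If $\mathfrak s_2<\infty$, Theorem 9 makes $N_\kappa$ finite for every $\kappa>1$.

Finally, no $\delta_{\mathcal T}<\delta_{\mathcal S}$ is achievable. Use a single domain for which $\nu_{\mathcal D}$ has mass $\delta_{\mathcal S}$ at one point of a nonempty $A_h$. $\square$

*Proof of Corollary 11.* Let $\kappa'=\sqrt{2\kappa}\in(2,\kappa)$. Apply the upper-bound argument of Proposition 6 to the error sets, with $\mathcal D$ in place of $\nu_{\mathcal D}$. For each fixed $\delta>0$, except with probability $N_{\kappa'}/(n+1)$, every classifier with all source errors at most $\delta$ has target error at most $\kappa'\delta$.

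Take a union bound over the grid $\delta=\eta(\kappa/\kappa')^r$, $r=0,1,\dots$. Only the $O_\kappa(\log(1/\eta))$ values below one can fail. For each $h$, round $\max\{\eta,\max_i\epsilon_{\mathcal S_i}(h)\}$ up to the grid, which loses a factor of at most $\kappa/\kappa'$. Theorem 8 bounds $N_{\kappa'}$. $\square$

*Proof of Proposition 12.* It suffices to find, for arbitrarily large $m$, domains $\mathcal D_j$ and classifiers $f_j\in\mathcal H$, $j\in[m]$, with
$$\mathrm{exc}_{\mathcal D_j}(f_j)\ge\tfrac14,\qquad\mathrm{exc}_{\mathcal D_j}(f_i)=0\quad(i\ne j).\tag{8}$$
The first $m-1$ domains then share the minimizer $f_m$. Under the uniform distribution on them, transferability fails with probability at least $(1-\frac1{m-1})^n$.

If the error sets $\{(x,y):h(x)\ne y\}$ have arbitrarily large stars, point masses give (8). Assume that they do not.

Start with the infinite class $\mathcal H$. At step $j$, choose a point $x_j$ on which the remaining classifiers disagree, and a label $y_j$ used by infinitely many of them. Set aside one classifier $h_j$ with the other label, and keep those with label $y_j$.

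Write $e_h(j)=\mathbf 1\{h(x_j)\ne y_j\}$. Then $e_{h_i}(j)=0$ for $j<i$, and $e_{h_i}(i)=1$. By the infinite Ramsey theorem, we may pass to a subsequence on which $e_{h_i}(j)$ is constant for $j>i$. The constant cannot be zero, since that would give arbitrarily large stars. Hence
$$e_{h_i}(j)=\mathbf 1\{j\ge i\}.$$
By Ramsey's theorem again, we may assume that the pattern $0101$ is realized by some $e_h$ either on every increasing quadruple or on none.

Suppose it is realized on every quadruple $I$, say by $g_I$. Apply Ramsey's theorem to five-element sets. We may then assume that, for $j\notin I$, the value $e_{g_I}(j)$ depends only on the number $r$ of elements of $I$ below $j$. Call this value $b_r$. Two of $b_0,b_2,b_4$ agree, say $b_r=b_{r'}=b$ with $r<r'$.

Fix the first $r$ elements of $I$ at the far left and the last $4-r'$ at the far right. Place the middle $r'-r\ge2$ elements in one of $m$ disjoint consecutive blocks between them. The resulting $e_{g_I}$ equals $b$ on all the other blocks, and equals $1-b$ somewhere in its own. This gives a star of error sets of size $m$ for every $m$, a contradiction.

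So $0101$ is never realized. Let $\mathcal D_j$ be uniform on the points with indices $1,\,2j,\,2j+1,\,2m+2$, labeled so that the pattern $0101$ would make no error. Every classifier has error at least $1/4$ on this domain.

Put $f_i=h_{2i+1}$. On $\mathcal D_j$, its pattern is $0111$ if $i<j$, $0001$ if $i>j$, and $0011$ if $i=j$. The corresponding errors are $1/4$, $1/4$ and $1/2$, which proves (8). $\square$
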